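\documentclass[conference]{IEEEtran}
\usepackage{bm}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\qed}{\hfill $\square$}

\begin{document}

\title{\LARGE \bf A Half-Angle Proof of the EMO-Based Tracking Estimate for Underactuated Marine Vessels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of J. H. Li's theorem that backstepping with an exponential modification of orientation (EMO) drives the tracking errors of an underactuated vessel exponentially to a prescribed compact set. The controller and the setting are unchanged. The uncertainties are bounded, the reference speed has a positive lower bound, and the estimate concerns closed-loop solutions along which the control law is defined, the surge speed is positive, and the reference course measured from the line of sight lies in $[-\pi,\pi]$. The original argument differentiates the range kinematics and bounds an indefinite term through a transcendental minimization. Here both steps are replaced by a half-angle factorization of a difference of cosines. As a by-product, the original restriction on the EMO gains disappears, and the guaranteed rate and residual set are at least as good as before.
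\end{abstract}

\section{Introduction}
A surface vessel driven by a surge force and a yaw moment has no independent means of controlling its sway, and a tracking design must work around this. One family of designs uses Cartesian errors and Lyapunov's direct method \cite{pn,jiang,djp}. Another passes to polar coordinates, where the position error is a single range variable and the numbers of inputs and outputs agree \cite{li16,li26}.

In the polar model, the vessel's speed has no effect on the range when its course is perpendicular to the line of sight. Li dealt with this by bending the reference course toward that line, first with asymptotic convergence \cite{li16} and then with the exponential modification of orientation (EMO) \cite{li26}. Theorem 1 of \cite{li26} states that the resulting controller brings the errors exponentially to a compact set despite bounded uncertainties. Among later works, Sabouri \cite{sab} uses a three-dimensional EMO and quotes a bound for small angular gains and ranges bounded away from zero. Krsti\'c and Pettersen \cite{kp} obtain exponential underway docking in polar coordinates with a different feedback. The only earlier proof of Li's theorem known to us is the one in \cite{li26}.

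The difficulty of that theorem lies in one kinematic estimate: under the modified speed and course, the range must decrease at a rate proportional to itself. In \cite[Lemma 1]{li26}, the range rate is differentiated with respect to the range, bounded, and integrated back. Differentiation creates a term of indefinite sign. Bounding it takes a separate minimization \cite[Proposition 1]{li26}, which leads to a transcendental equation, a numerically evaluated constant $\kappa\approx0.2099$, and a condition on the gains.

This paper estimates the range rate directly, with the following results:
\begin{itemize}
\item The kinematic estimate follows by writing a difference of cosines as a product of two sines and bounding each in one line. No indefinite term arises, so nothing has to be minimized or computed numerically.
\item In the setting of \cite{li26}, spelled out in Assumptions 1 and 2 and Definition 1, the theorem holds for all positive gains, with constants no worse than the original ones.
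\end{itemize}
The model, controller, and Lyapunov function are Li's. The cancellation of cross terms that finishes the proof is also that of \cite{li26}. It is carried out here in a single step, using the skew-symmetric form of backstepping error systems \cite{kkk}.

Section II fixes the model and the class of solutions. Section III contains the complete proof, Section IV compares its constants with those of \cite{li26}, and Section V concludes.

\section{Problem Statement}
\subsection{Vessel Model in Polar Coordinates}
Let $u,v$ be the surge and sway speeds and $\psi$ the yaw angle. The first polar transformation of \cite{li26} introduces the speed $u_l=\sqrt{u^2+v^2}$, the sideslip angle $\psi_a=\arctan(v/u)$, and the course $\psi_l=\psi+\psi_a$. The second describes the vector from the vessel to the reference point by its length $p_e$ and azimuth $\psi_b$. The reference point moves with speed $u_{ld}$ and course $\psi_{ld}$. With
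\begin{equation*}
\theta=\psi_{ld}-\psi_b,
\end{equation*}
the tracking model \cite[(8), (9)]{li26} reads
\begin{align}
\dot p_e&=u_{ld}\cos\theta-u_l\cos(\psi_l-\psi_b),\qquad \dot\psi_l=r_l, \label{kin}\\
\begin{bmatrix}\dot u_l\\ \dot r_l\end{bmatrix}
&=\begin{bmatrix}f_{u_l}\\ f_{r_l}\end{bmatrix}+\bm B_l\bm\tau+\begin{bmatrix}d_{u_l}\\ d_r\end{bmatrix}. \label{dyn}
\end{align}
Here $\bm\tau$ collects the surge force and yaw moment, and $d_{u_l},d_r$ are uncertainties. As in \cite{li26}, the terms $f_{u_l},f_{r_l}$ are available to the controller. The input matrix is
\begin{equation*}
\bm B_l=\begin{bmatrix}b_u\cos\psi_a&\epsilon_r\sin\psi_a\\0&b_r\end{bmatrix},\qquad b_u,b_r>0.
\end{equation*}
It is invertible when $u>0$, whatever the lift coefficient $\epsilon_r$.

\emph{Assumption 1}. There are known positive constants with $|d_{u_l}|\le d_{u_lM}$ and $|d_r|\le d_{rM}$.

\emph{Assumption 2}. There is a constant $u_m>0$ with $u_{ld}(t)\ge u_m$ for all $t\ge0$.

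Since $d_{u_l}=d_u\cos\psi_a+d_v\sin\psi_a$, the surge and sway bounds $|d_u|\le d_{uM}$, $|d_v|\le d_{vM}$ assumed in \cite{li26} give the first bound of Assumption 1 with $d_{u_lM}=(d_{uM}^2+d_{vM}^2)^{1/2}$.

\subsection{Control Law}
Let $c_u,c_\psi,k_\psi,k_u,k_r,\gamma_\psi,\gamma_u,\gamma_r$ be arbitrary positive constants. Put $\phi=\theta e^{-c_\psi p_e}$. The EMO of the reference is
\begin{equation}
u_{ld}^m=u_{ld}+c_up_e\cos\phi,\qquad \psi_{ld}^m=\psi_b+\phi. \label{emo}
\end{equation}
Define $u_{le}=u_{ld}^m-u_l$, $\psi_{le}=\psi_{ld}^m-\psi_l$, and
\begin{align}
g&=\frac{\cos(\phi-\psi_{le})-\cos\phi}{\psi_{le}}, \label{g}\\
\alpha_{r_l}&=\dot\psi_{ld}^m+\gamma_\psi^{-1}\left(k_\psi\psi_{le}-p_eu_lg\right), \label{alpha}
\end{align}
where $g=\sin\phi$ at $\psi_{le}=0$. The last error is $e_{r_l}=\alpha_{r_l}-r_l$.

For $i=1,2$, fix $\varepsilon_i>0$ and any smooth function $\varphi_i$ with $\varphi_i(0)=0$ and
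\begin{equation}
|\zeta|-\zeta\varphi_i(\zeta)\le\varepsilon_i\quad\text{for all real }\zeta. \label{rob}
\end{equation}
One choice is $\varphi_i(\zeta)=\zeta/(4\varepsilon_i)$, because $(|\zeta|-2\varepsilon_i)^2\ge0$; a bounded choice is given in \cite{poly}. With $\zeta_1=\gamma_ud_{u_lM}u_{le}$ and $\zeta_2=\gamma_rd_{rM}e_{r_l}$, the input is determined by
\begin{align}
\bm B_l\bm\tau={}&\begin{bmatrix}\dot u_{ld}^m-f_{u_l}\\ \dot\alpha_{r_l}-f_{r_l}\end{bmatrix}
+\begin{bmatrix}(k_uu_{le}+p_e\cos\phi)/\gamma_u\\ (k_re_{r_l}+\gamma_\psi\psi_{le})/\gamma_r\end{bmatrix}\nonumber\\
&+\begin{bmatrix}d_{u_lM}\varphi_1(\zeta_1)\\ d_{rM}\varphi_2(\zeta_2)\end{bmatrix}. \label{law}
\end{align}

\emph{Remark 1}. The numerator of (\ref{g}) equals $2\sin(\phi-\psi_{le}/2)\sin(\psi_{le}/2)$, and $\phi-\psi_{le}/2$ is the angle called $A_\psi$ in \cite{li26}. Thus (\ref{alpha}) and (\ref{law}) are exactly the laws (20) and (25) of that paper. Cancelling a heading error by such a difference quotient is a familiar device in unicycle tracking \cite{jn}.

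\subsection{System Singularities}
The law (\ref{law}) inverts $\bm B_l$, depends on the branch of $\theta$, and differentiates several signals. We therefore state what is meant by a solution. Where $p_e=0$, we set $\psi_b=\psi_{ld}$; the values in (\ref{emo}) do not depend on this choice.

\emph{Definition 1}. A \emph{closed-loop solution} on $[0,T)$, $0<T\le\infty$, is a motion such that
\begin{enumerate}
\item $u>0$ and $\theta\in[-\pi,\pi]$ throughout;
\item the signals $p_e,\psi_l,u_l,r_l,u_{ld}^m,\psi_{ld}^m,\alpha_{r_l}$ are locally absolutely continuous, and (\ref{kin}), (\ref{dyn}), (\ref{alpha}), (\ref{law}) hold almost everywhere, the equation for $\dot p_e$ being required only where $p_e>0$.
\end{enumerate}

\emph{Remark 2}. The statement of Theorem 1 in \cite{li26} does not list these conditions, but it rests on each of them. Positive surge speed is the standing hypothesis of Section III there. The range of $\theta$ is the domain of its Proposition 1 and is used in its (13). The signals in the second condition are those differentiated in the model and the controller.

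\subsection{Problem Formulation}
For the error vector $\bm z=[p_e,\psi_{le},u_{le},e_{r_l}]^T$, let
\begin{equation}
V=\tfrac12\left(p_e^2+\gamma_\psi\psi_{le}^2+\gamma_uu_{le}^2+\gamma_re_{r_l}^2\right), \label{V}
\end{equation}
and write $\|\bm z\|=\sqrt{2V}$ for the associated norm. The task is to show that, along every closed-loop solution, $\bm z$ converges exponentially to a sublevel set of $V$ fixed by the design parameters.

\section{Analysis of the EMO-Based Controller}
\subsection{Range Decay Under the EMO}
If the vessel had exactly the speed and course (\ref{emo}), its range would decrease at the rate
\begin{equation*}
F=u_{ld}^m\cos\phi-u_{ld}\cos\theta.
\end{equation*}

\emph{Lemma 1}. If $u_{ld}\ge u_m>0$, $p_e\ge0$, and $|\theta|\le\pi$, then
\begin{equation}
F\ge cp_e,\qquad c=\min\{c_u,\,c_\psi u_m\}. \label{F}
\end{equation}

\emph{Proof}. By (\ref{emo}) and Proposition 1 below with $s=c_\psi p_e$,
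\begin{align*}
F&=u_{ld}(\cos\phi-\cos\theta)+c_up_e\cos^2\phi\\
&\ge p_e\left(c_\psi u_m\sin^2\phi+c_u\cos^2\phi\right)\ge cp_e. \tag*{$\square$}
\end{align*}

\emph{Proposition 1}. If $|\theta|\le\pi$, $s\ge0$, and $\phi=\theta e^{-s}$, then
\begin{equation}
\cos\phi-\cos\theta\ge s\sin^2\phi. \label{trig}
\end{equation}

\emph{Proof}. Both sides are even in $\theta$ and vanish at $\theta=0$, so take $\theta>0$. The half angles $a=\phi/2$ and $b=\theta/2$ satisfy $0<a\le b\le\pi/2$. On $[a,b]$ we have $\sin\xi\le\sin b$ and $\sin\xi\le\xi$, so
\begin{equation}
\frac{\sin(b-a)}{\sin a}=\int_a^b\frac{\sin b}{\sin^2\xi}\,d\xi\ge\int_a^b\frac{d\xi}{\xi}=s, \label{minus}
\end{equation}
where the first two expressions both equal $(\cot a-\cot b)\sin b$. Next, $b+a$ lies in $[2a,a+\pi/2]\subset[0,\pi]$, where the sine is concave with values in $[0,1]$. Hence
\begin{equation}
\sin(b+a)\ge\min\{\sin2a,\cos a\}\ge\sin2a\cos a. \label{plus}
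\end{equation}
Multiplying these nonnegative bounds gives
\begin{align*}
\cos\phi-\cos\theta&=2\sin(b-a)\sin(b+a)\\
&\ge2s\sin a\cos a\sin2a=s\sin^2\phi. \tag*{$\square$}
\end{align*}

\subsection{Closed-Loop Estimate}
Since $\psi_l-\psi_b=\phi-\psi_{le}$, definition (\ref{g}) says that $\cos(\psi_l-\psi_b)=\cos\phi+g\psi_{le}$. Inserting this, (\ref{alpha}), and (\ref{law}) into the model gives, almost everywhere,
\begin{equation}
\begin{aligned}
\dot p_e&=-F-u_lg\psi_{le}+u_{le}\cos\phi,\\
\gamma_\psi\dot\psi_{le}&=-k_\psi\psi_{le}+u_lgp_e+\gamma_\psi e_{r_l},\\
\gamma_u\dot u_{le}&=-k_uu_{le}-p_e\cos\phi+w_1,\\
\gamma_r\dot e_{r_l}&=-k_re_{r_l}-\gamma_\psi\psi_{le}+w_2,
\end{aligned}\label{loop}
\end{equation}
where the first line applies for $p_e>0$, and
\begin{align*}
w_1&=-\gamma_u\left[d_{u_l}+d_{u_lM}\varphi_1(\zeta_1)\right],\\
w_2&=-\gamma_r\left[d_r+d_{rM}\varphi_2(\zeta_2)\right].
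\end{align*}
Assumption 1 and (\ref{rob}) imply
\begin{equation}
u_{le}w_1+e_{r_l}w_2\le\sum_{i=1}^2\left(|\zeta_i|-\zeta_i\varphi_i(\zeta_i)\right)\le\varepsilon, \label{dist}
\end{equation}
where $\varepsilon=\varepsilon_1+\varepsilon_2$.

\emph{Theorem 1}. Let Assumptions 1 and 2 hold, let all gains be positive, and put
\begin{equation}
\lambda=2\min\left\{c_u,\ c_\psi u_m,\ \frac{k_\psi}{\gamma_\psi},\ \frac{k_u}{\gamma_u},\ \frac{k_r}{\gamma_r}\right\}. \label{lam}
\end{equation}
Every closed-loop solution in the sense of Definition 1 satisfies, for $0\le t<T$,
\begin{equation}
V(t)\le\varepsilon/\lambda+\left[V(0)-\varepsilon/\lambda\right]e^{-\lambda t}. \label{main}
\end{equation}
In particular, the $\|\cdot\|$-distance from $\bm z(t)$ to the compact set $\Omega=\{\bm z:V\le\varepsilon/\lambda\}$ is at most $\|\bm z(0)\|e^{-\lambda t/2}$.

\emph{Proof}. Multiply the four lines of (\ref{loop}) by $p_e$, $\psi_{le}$, $u_{le}$, and $e_{r_l}$, respectively. The first product is valid also where $p_e=0$, since both sides then vanish. On adding, the three cross terms $u_lgp_e\psi_{le}$, $p_eu_{le}\cos\phi$, and $\gamma_\psi\psi_{le}e_{r_l}$ each occur once with either sign. By (\ref{dist}) and Lemma 1,
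\begin{align}
\dot V&\le-p_eF-k_\psi\psi_{le}^2-k_uu_{le}^2-k_re_{r_l}^2+\varepsilon\nonumber\\
&\le-\lambda V+\varepsilon \label{Vdot}
\end{align}
almost everywhere. The locally absolutely continuous function $e^{\lambda t}(V-\varepsilon/\lambda)$ is therefore nonincreasing, which is (\ref{main}). Taking square roots gives $\|\bm z(t)\|\le\sqrt{2\varepsilon/\lambda}+\|\bm z(0)\|e^{-\lambda t/2}$, and $\Omega$ is the ball of radius $\sqrt{2\varepsilon/\lambda}$. \qed

\emph{Remark 3}. The errors relative to the unmodified reference are controlled as well. By (\ref{emo}),
\begin{equation}
\psi_{ld}^m=\psi_{ld}-\theta\left(1-e^{-c_\psi p_e}\right), \label{branch}
\end{equation}
so $|\psi_{ld}-\psi_l|\le|\psi_{le}|+\pi c_\psi p_e$. Likewise, $|u_{ld}-u_l|\le|u_{le}|+c_up_e$.

\emph{Remark 4}. Like the proof in \cite{li26}, this one gives an estimate along solutions. It does not show that a solution exists for all time or that the conditions of Definition 1 persist. Some restriction on $\theta$ is necessary. At $\theta=3\pi/2$ and $c_\psi p_e=\ln3$ we have $F=0$, so $\dot V=0$ if the other three errors vanish. For small $\varepsilon$, such an initial state violates both (\ref{main}) and its counterpart in \cite{li26}. If instead $\theta$ is reset by $2\pi$ on reaching $\pm\pi$ with $p_e>0$, then (\ref{branch}) jumps and (\ref{alpha}) is undefined at that instant. Both proofs then apply between resets.

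\section{Comparison of the Constants}
Theorem 1 of \cite{li26} is proved under the gain condition $c_\psi u_m>2\kappa c_u$. Its quantitative form, inequality (28) there, is (\ref{main}) with $\lambda$ replaced by
\begin{align*}
\lambda_0&=2\min\{c_0,\ k_\psi/\gamma_\psi,\ k_u/\gamma_u,\ k_r/\gamma_r\},\\
c_0&=\min\{c_u,\ c_\psi u_m-2\kappa c_u\}.
\end{align*}
Since $\kappa>0$, we have $0<\lambda_0\le\lambda$ under that condition. Then (\ref{Vdot}) gives $\dot V\le-\lambda_0V+\varepsilon$, and the original estimate follows with its original constants. Moreover, $\Omega$ is contained in the original residual set $\{V\le\varepsilon/\lambda_0\}$.

The constant in Lemma 1 is optimal whenever $c_\psi u_m\ge c_u$, because $F=c_up_e$ at $\theta=0$. For example, the slowest simulation in \cite{li26} has $c_u=c_\psi=0.2$ and $u_m=1.3$. There $c_0\approx0.176$, while (\ref{F}) gives the optimal value $c=0.2$.

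\section{Conclusion}
Li's tracking theorem has been derived from the elementary inequality (\ref{trig}) and one energy computation. Under Assumptions 1 and 2, and for the solutions of Definition 1, the proof recovers the original estimate and removes the condition on the EMO gains. Extending the controller and its estimate across resets of $\theta$ is a separate design question, which is not addressed here.

\end{document}
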